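# HEDGING POINTS FOR MARGINAL PRODUCTIVITY INDEX POLICIES: NONCONVEXITY, AND INAPPROXIMABILITY IN A NONPREEMPTIVE MULTICLASS MAKE-TO-ORDER/-STOCK $M/G/1$ QUEUE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the choice of hedging point in the marginal productivity index (MPI) policy of Niño-Mora (2004b) for a multiclass make-to-order/-stock $M/G/1$ queue with finite storage. That work conjectures that long-run average cost is convex in the hedging point, and computes the latter by local descent. We disprove the conjecture, and show that in the nonpreemptive model no efficient algorithm can replace descent with a worst-case guarantee. Our results are: (i) examples with linear costs and exponential production times in which descent stops arbitrarily far above the cost of the best hedging point, using two products without preemption or three with preemption; (ii) a two-product preemptive counterexample to the conjecture; (iii) NP-hardness of approximating the best hedging point for $K$ products within $2^{K^d}$, for every fixed $d$, in the nonpreemptive model with deterministic production times and piecewise linear convex costs, even in light traffic; and (iv) for preemptive exponential production at a common rate and load $\rho$, a one-parameter family that contains a hedging point within a factor $K/(1-\rho)$ of the best.

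**Keywords:** Stochastic scheduling, restless bandit, index policy, hedging point, make-to-stock, local search, hardness of approximation.

## 1 Introduction

This paper addresses the problem of choosing the *hedging point*, or vector of base-stock levels, for an index policy in a multi-product production-inventory facility. It shows that this step can be intractable even though the indices are known in closed form.

The policy is that of Niño-Mora (2004b), which extends the restless bandit approach of Whittle (1988) to a queue combining *make-to-order (MTO)* and *make-to-stock (MTS)* products. A *marginal productivity index (MPI)*, derived in Niño-Mora (2004a, 2006), decides which product to make. The hedging point decides when to stop.

Niño-Mora (2004b) reports that the hedging point given by the restless bandit relaxation performs poorly. It is therefore computed by an algorithm, DESCENT, which changes one base-stock level by one unit for as long as cost falls. The algorithm is justified by Conjecture 3.13 of that paper, asserting that *long-run average (LRA)* cost is convex in the hedging point. The resulting policy was nearly optimal in all sixteen two-product instances reported. To our knowledge, both the conjecture and the complexity of choosing the hedging point have remained open.

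Policies of this form have a long history. Zheng and Zipkin (1990) analyze two symmetric products under longest-queue priority. Wein (1992) and Veatch and Wein (1996) obtain idling rules from heavy-traffic approximations, and Peña-Pérez and Zipkin (1997) propose look-ahead indices closely related to the MPI. Ha (1997) and de Véricourt et al. (2000) partially characterize optimal policies. In a periodic-review model, Janakiraman et al. (2018) optimize inventory targets for simple allocation rules and prove asymptotic optimality. See Niño-Mora (2023) for a review of restless bandit methods.

The closest negative results concern other questions. Papadimitriou and Tsitsiklis (1999) prove that optimal control of general restless bandits is PSPACE-hard. Ghosh et al. (2022) give indexable bandits on which Whittle's policy is arbitrarily poor. Neither result bears on tuning a given policy in a single-machine queue. Bolandnazar et al. (2015) refute a discrete convexity claim for base-stock costs in assemble-to-order systems, where no machine is shared.

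### 1.1 Contributions

We establish the following.

(i) With linear costs and exponential production times, DESCENT can lose an arbitrarily large factor. Without preemption, this happens for two products, for any prescribed search radius, and when the best hedging point is nearly optimal among all policies (Theorem 3.1). With preemption, it happens for three products with a common production rate (Theorem 3.2).

(ii) The conjecture also fails for two products with preemption (Proposition 3.3).

(iii) Our main result is that, without preemption, the cost of the MPI policy as a function of the hedging point can encode any 3-SAT formula, with an arbitrarily large gap (Theorem 4.5). The construction uses deterministic production times and piecewise linear convex costs. Hence the best hedging point is NP-hard to approximate within $2^{K^d}$ for any fixed $d$, where $K$ is the number of products (Corollary 4.6).

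(iv) With preemption and a common exponential production rate, a one-parameter scan comes within a factor $K/(1-\rho)$ of the best hedging point, where $\rho$ is the load (Theorem 5.2).

Our instances use widely separated parameters, so they do not conflict with the reported experiments. We leave open whether DESCENT can lose an unbounded factor for two products with preemption, and whether (iii) extends to exponential times or linear costs.

### 1.2 Structure of the paper

Section 2 formulates the problem. Section 3 gives the counterexamples, and Section 4 proves the hardness result. Section 5 gives the guarantee for the preemptive case.

## 2 Hedging-point selection problem

One machine makes products $k=1,\dots,K$. Unit orders for product $k$ form a Poisson stream of rate $\lambda_k$, and its production times are i.i.d. with mean $1/\mu_k$. All these primitives are independent. We write $\rho_k=\lambda_k/\mu_k$ and assume $\rho=\sum_k\rho_k<1$.

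The state $X_k$ of product $k$ is its net backorder level. It lies in $\{-s_k,-s_k+1,\dots\}$, where $s_k$ is the storage capacity, equal to zero for an MTO product. Costs accrue at rate $\sum_k h_k(X_k)$. Production is nonpreemptive unless otherwise stated. We denote by $f^*$ the infimum of LRA cost over all nonanticipative stable policies.

**Assumption 2.1** Each $h_k$ is nonnegative, convex and piecewise linear with finitely many pieces, and $h_k(0)=0$.

Costs are *linear* if $h_k(j)=b_kj^++c_kj^-$. Let $L_k$ be the equilibrium number in an $M/G/1$ queue fed by product $k$ alone, and let $\Delta h_k(j)=h_k(j)-h_k(j-1)$. The MPI (Niño-Mora 2004b, Eq. (18)) is the nondecreasing function

$$\nu_k(j)=\mu_k\,\mathbb E[\Delta h_k(j+L_k)],\qquad j>-s_k. \tag{1}$$

For linear costs this gives

$$\nu_k(j)=\mu_kb_k\quad(j\ge1),\qquad \nu_k(1-n)=\mu_k\big[(b_k+c_k)\mathbb P(L_k\ge n)-c_k\big]\quad(n\ge1). \tag{2}$$

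Here $\mathbb P(L_k\ge1)=\rho_k$, and $\mathbb P(L_k\ge n)=\rho_k^n$ for exponential times.

A hedging point is an integer vector $\mathbf i$ with $i_k\ge-s_k$. Product $k$ is *eligible* when $X_k>i_k$. At each decision epoch the MPI policy works on an eligible product of largest index, and idles if there is none. Ties are broken by a fixed ordering of the products.

Thus $\mathbf Y=\mathbf X-\mathbf i$ counts the outstanding orders in a work-conserving multiclass $M/G/1$ queue. In equilibrium $\mathbb P(\mathbf Y=\mathbf 0)=1-\rho$, and the mean workload is given by the Pollaczek–Khinchine formula. Our problem is to minimize over $\mathbf i$ the LRA cost

$$f(\mathbf i)=\sum_k\mathbb E[h_k(i_k+Y_k)].$$

DESCENT moves from $\mathbf i$ to a point $\mathbf i\pm\mathbf e_k$ of smaller cost, and stops when there is none. It rests on the following.

**Conjecture 2.2** (Niño-Mora 2004b, Conjecture 3.13) *Linear interpolation of $f$ between hedging points yields a convex function.*

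We will use only that the interpolant is affine on each segment $[\mathbf i,\mathbf i+\mathbf e_k]$. The choice of interpolation scheme is therefore immaterial.

## 3 Failure of convexity and of descent

### 3.1 Two products, without preemption

Deep stock of one product has a low index, so holding it lets another product replenish first. This benefit may begin only after many units have been held at a loss.

**Theorem 3.1** *For all integers $M,D\ge1$ there is a nonpreemptive two-product instance, with exponential times, linear costs and $\rho\le0.6$, and a hedging point $\mathbf i^\circ$ such that:*

(a) *$f(\mathbf i^\circ)\le(1+1/M)f^*$.*

(b) *$f(\mathbf i)\ge Mf(\mathbf i^\circ)$ whenever $i_1\ge-D$.*

(c) *On the region $i_1\ge-D$, each unit step of $i_1$ away from $0$ strictly increases $f$.*

*Proof.* Let $S=20M$ and $\theta=1-2^{-D}$. Take the data

| $k$ | $\lambda_k$ | $\mu_k$ | $b_k$ | $c_k$ | $s_k$ |
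|---|---|---|---|---|---|
| 1 | $1/2$ | $1$ | $1/2$ | $1$ | $D+B$ |
| 2 | $1$ | $\mu$ | $\beta$ | $\theta/\mu$ | $S$ |

Here $B\ge1$ is an integer, $\beta\ge2$ and $\mu>2^{D+1}(\beta+1)$. These three parameters will be chosen large, in that order.

By (2), $\nu_1\le1/2$ and $\nu_1(1-n)=\frac32 2^{-n}-1$. Also $\nu_2(j)\ge1$ for $j\ge0$, while

$$2^{-D}-1<\nu_2(j)<\tfrac32 2^{-D}-1,\qquad j\le-1.$$

So, when both products are eligible, product 2 is chosen if and only if $X_2\ge0$ or $X_1\le-D$.

(c) For $i_1\ge-D$, an eligible product 1 has $X_1>-D$. The law of $\mathbf Y$ therefore does not depend on $i_1$. A step upwards from $i_1\ge0$ adds $1/2$ to the cost. A step downwards from $-D<i_1\le0$ adds at least $\mathbb P(Y_1=0)-\frac12\mathbb P(Y_1>0)\ge0.1$.

(a) The number $Z$ of product 2 orders arriving during a product 1 job satisfies $\mathbb P(Z\ge n)=2^{-n}$. If the job starts with $X_2=-m\le0$, the expected integral of $X_2^+$ over it is

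$$\int_0^\infty e^{-t}\,\mathbb E\big[(\mathrm{Poisson}(t)-m)^+\big]dt=\mathbb E[(Z-m)^+]=2^{-m}. \tag{3}$$

Every stable policy starts such jobs at rate $1/2$, always with $X_2\ge-S$. Hence $f^*\ge F:=\beta2^{-S-1}$.

Let $\mathbf i^\circ=(-D-B,-S)$. Under this hedging point, a product 1 job starts either with $X_2=-S$, or with $X_2\le-1$ and $Y_1>B$. A job of the second kind keeps $Y_1>B$ for a mean time of one. Such jobs therefore start at rate at most $\mathbb P(Y_1>B)\le2/B$, since $\mathbb E Y_1$ is at most the mean workload $(1/2+\mu^{-2})/(1-\rho)<2$. By (3),

$$\mathbb E[X_2^+;\ \text{1 in service}]\le2^{-S-1}+1/B.$$

Level crossing gives $\mu\,\mathbb P(X_2=j,\ \text{2 in service})=\mathbb P(X_2=j-1)$. Hence $\mathbb E[X_2^+;\ \text{2 in service}]\le(1+\mathbb EX_2^+)/\mu$. When the machine idles, $X_2^+=0$. All costs other than product 2 backorders total at most $D+B+S+1$, so

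$$\frac{f(\mathbf i^\circ)}F\le\frac{1+2^{S+1}(1/B+1/\mu)}{1-1/\mu}+\frac{D+B+S+1}{F}.$$

Choosing $B$, $\beta$ and $\mu$ in turn makes the right-hand side at most $1+1/M$.

(b) Let $i_1\ge-D$. For a product 1 job, let $A$ be the event that another product 1 order arrives during it. Then

$$\mathbb P(Z=n,\ A)=2^{-n-1}-(2/5)^{n+1}\ge2^{-n-1}/5.$$

On $A$, until the next product 1 job, product 2 is started only if $X_2\ge0$. So if $Z=n\le S-1$, that next job starts with $X_2\ge n-S$. By (3),

$$f(\mathbf i)\ge\frac\beta2\sum_{n=0}^{S-1}\frac{2^{-n-1}}5\,2^{n-S}=\frac S{10}F=2MF\ge Mf(\mathbf i^\circ).\qquad\square$$

In particular, $f(0,-S)<f(-D,-S)$ and $f(-D,-S)>f(-D-B,-S)$, so $f$ is not even quasiconvex along a coordinate line. Started anywhere with $i_1>-D$, DESCENT loses a factor of at least $M$. Moreover, a minimizer of $f$ over $\{i_1\ge-D\}$ has $i_1=0$, so no search of radius $D$ can improve on it.

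### 3.2 Three products, with preemption

We next use a symmetric pair of products, as in Zheng and Zipkin (1990). Their joint shortages are far more likely than their single-product indices suggest.

**Theorem 3.2** *For every large integer $m$ there is a preemptive three-product instance, with exponential times of common rate, linear costs and $1-\rho=1/(100m)$, such that:*

(a) *Some hedging point has cost $O(m^3)$.*

(b) *$f(\mathbf i)\ge0.3\,(6/5)^m$ whenever $i_3\ge-1$.*

(c) *On the region $i_3\ge-1$, each unit step of $i_3$ away from $0$ strictly increases $f$.*

*Proof.* Put $\delta=1/(100m)$, $S=3m$, $B=m^3$ and $b=\frac{10}9(0.3)^{-m}-1$. Let $\mu_k=c_k=1$ for all $k$. Products 1 and 2 have $(\lambda_k,b_k,s_k)=(0.3,\,b,\,S)$. Product 3 has $(\lambda_3,b_3,s_3)=(0.4-\delta,\,\delta,\,2S+B)$. The total $Q_0=Y_1+Y_2+Y_3$ satisfies $\mathbb P(Q_0\ge n)=(1-\delta)^n$.

By (2), products 1 and 2 have index at least $1/9$ in states $j>-m$, and at most $-2/3$ in states $j\le-m$. In states $j\ge0$, the index of product 3 lies strictly between $-2/3$ and $1/9$.

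(c) It follows that the law of $\mathbf Y$ is the same for all $i_3\ge-1$. A step upwards from $i_3\ge0$ adds $\delta$. The step from $0$ to $-1$ adds $\mathbb P(Y_3=0)-\delta\,\mathbb P(Y_3>0)\ge\delta^2$.

(b) For $k=1,2$ put $x_k=\max(i_k,-m)$, and let $G=\{X_1\ge x_1,\ X_2\ge x_2\}$. Level crossing gives

$$0.3\,\mathbb P(X_k<x_k)=\mathbb P(k\text{ in service},\ X_k\le x_k).$$

On the right-hand event the largest eligible index is at most $-2/3$. This forces $Y_3=0$, $X_1\le x_1$ and $X_2\le x_2$, so that $Q_0\le2S$. The two events for $k=1,2$ are disjoint. Hence $\mathbb P(G^c)\le(2S+1)\delta/0.3<1/2$.

Let $U=X_1+X_2-x_1-x_2$. On $G\cap\{U\ge1\}$ the machine works on a product $k\in\{1,2\}$ with $X_k>x_k$, so a completion does not leave $G$. Balancing flows for the set $G\cap\{U>u\}$ gives

$$\mathbb P(G,\ U=u+1)\ge0.6\,\mathbb P(G,\ U=u),\qquad u\ge0.$$

Thus $\mathbb P(G,\ U\ge2m+1)\ge(0.6)^{2m+1}/2$. On this event $X_1^++X_2^+\ge1$. Part (b) follows, because $b\ge(0.3)^{-m}$ for $m\ge2$.

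(a) Take $\mathbf i=(-s_1,-s_2,-s_3)$. When $1\le Y_3\le B$, product 3 has index at most $2(0.4)^{2S+1}-1<(0.3)^S-1$. This is below every index of products 1 and 2. With $Q=Y_1+Y_2$, level crossing therefore gives

$$0.6\,\mathbb P(Q=q-1)\ge\mathbb P(Q=q)-\mathbb P(Q=q,\ Y_3>B),\qquad q\ge1.$$

Multiply by $(q-n)^+$ and sum over $q$. Writing $e_n=\mathbb E(Q-n)^+$, we obtain for $n\ge1$

$$e_n\le0.6\,e_{n-1}+\zeta,\qquad \zeta:=\mathbb E[Q_0;\ Q_0>B]\le e^{-\delta B}(B+1+1/\delta).$$

So $e_S\le(0.6)^{3m}/\delta+2.5\,\zeta$. The backorder cost of products 1 and 2 is at most $b\,e_S$. This tends to zero, since $(0.6)^3<0.3$ and $\delta B=m^2/100$. The remaining costs total at most $4S+B+1$. $\square$

Started at any point with $i_3\ge0$, DESCENT thus loses a factor exponential in $1/(1-\rho)$.

### 3.3 Two products, with preemption

**Proposition 3.3** *Conjecture 2.2 fails for a preemptive two-product instance with exponential times and linear costs.*

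*Proof.* Let $(\lambda_1,\mu_1,s_1)=(1/3,1,1)$ and $b_1=c_1=1$. Let $(\lambda_2,\mu_2,s_2)=(5,15,S)$ and $b_2=c_2=2/15$. By (2), product 2 outranks product 1 exactly when $X_2\ge1$. The law $\mathbb P_j$ of $\mathbf Y$ thus depends only on $j=i_2$. Write

$$w(j)=f(-1,j),\qquad d(j)=f(0,j)-f(-1,j)=2\,\mathbb P_j(Y_1>0)-1.$$

The point $(-1/2,j)$ is the midpoint of $(0,j-1)$ and $(-1,j+1)$. Convexity would therefore give $f(0,j)+w(j)\le f(0,j-1)+w(j+1)$, that is, $\Delta d(j)\le\Delta w(j+1)-\Delta w(j)$. Summing over $-S<j\le0$,

$$d(0)-d(-S)\le\Delta w(1)-\Delta w(1-S). \tag{4}$$

For $j\ge0$, product 2 has strict priority, so $\Delta w(1)=2/15$. Further, $\mathbb P_0(Y_1>0,\ Y_2=0)=1/3$. Product 2 interrupts product 1 at rate $5/3$, for a mean time of $1/10$. Hence $\mathbb P_0(Y_1>0)\ge1/3+1/6$, and $d(0)\ge0$.

For $j\in\{-S,1-S\}$, the policy gives strict priority to product 1 throughout any busy period with fewer than $S$ orders. Moreover,

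$$w(j)=c_2|j|+\mathbb E_j\big[h_1(Y_1-1)-c_2Y_2+(b_2+c_2)(Y_2+j)^+\big].$$

The bracket is bounded by a constant times one plus the number of orders in the busy cycle. Dominated convergence over a cycle gives $d(-S)\to-1/3$ and $\Delta w(1-S)\to-2/15$ as $S\to\infty$. Since $1/3>4/15$, inequality (4) fails for large $S$. $\square$

## 4 Hardness of hedging-point selection

The main result of this section is Theorem 4.5, which embeds a 3-SAT formula in $f$. Each variable becomes a decision whether to stock one product. Each clause becomes a product that suffers a costly shortage when three long jobs, with three prescribed indices, follow a fourth.

### 4.1 Construction

Consider a formula with $n\ge3$ variables and $m\ge1$ clauses, each on three distinct variables. Deciding satisfiability of such formulas is NP-complete (Garey and Johnson 1979).

Let $\mathscr A=\{\pm1,\dots,\pm n\}$. We identify an assignment with a subset of $\mathscr A$ containing exactly one of $\pm j$ for each $j$. A clause then forbids a triple $\mathbf a=(a_1,a_2,a_3)$ with $a_1<a_2<a_3$ and distinct absolute values: it is violated exactly by the assignments containing this triple.

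For $x\in\mathscr A$ and $\boldsymbol\ell\in\mathscr A^3$, define

$$\kappa_x(\boldsymbol\ell)=\max\{k:\ell_k\le x\},\qquad\Gamma(\boldsymbol\ell)=\sum_{x\in\mathscr A}\kappa_x(\boldsymbol\ell),$$

where $\max\emptyset=0$. Note that $3\le\Gamma\le6n$.

Let $K=3n+m$, let $R\ge100K^2$ be an even integer, and put

$$r=1/R,\quad\eta=r^2,\quad\varepsilon=r^3,\quad\beta=R^{15},\quad\Lambda=R^{20},\quad\omega=7Kr<0.01.$$

All production times are deterministic.

**Slow products.** Product $j\in\{1,\dots,n\}$ has order rate $\varepsilon$, production time $1$ and storage capacity $1$. Its costs are linear, with $b_j=j$ and $c_j=j(1+\varepsilon)/(1-\varepsilon)$. By (2), its index is $-j$ in state $0$ and $j$ in all positive states. A hedging point encodes the assignment

$$\alpha(\mathbf i)=\{\nu_j(i_j+1):1\le j\le n\}.$$

This contains $-j$ if product $j$ is stocked, and $j$ otherwise.

**Fast products.** Every other product $k$ has order rate $\Lambda$ and production time $\rho_k/\Lambda$. Its costs are specified by a nondecreasing step function $g_k$ on $(0,\infty)$, its *profile*. We let $s_k$ be $\Lambda$ times the length of $\{g_k<0\}$, and set

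$$h_k(0)=0,\qquad\mu_k\Delta h_k(j)=g_k\big((j+s_k)/\Lambda\big).$$

The *deficit* of the product is $y_k=(X_k+s_k)/\Lambda$. While the product is not being made, its deficit grows at approximately unit rate. There are two kinds of fast product.

- For each $x\in\mathscr A$ there is a *delay product* of load $r$. Its profile is $x+\frac12$ on $(0,10]$ and $n+1$ beyond.
- For each forbidden triple $\mathbf a$ there is a *clause product* $p$ of load $r^2$. With $\sigma_p=4+r(\Gamma(\mathbf a)-\frac12)$, its profile is as follows.

| $y$ | $(0,\frac32]$ | $(\frac32,\frac52]$ | $(\frac52,\frac72]$ | $(\frac72,\sigma_p]$ | $(\sigma_p,\infty)$ |
|---|---|---|---|---|---|
| $g_p(y)$ | $a_1-\frac12$ | $a_2-\frac12$ | $a_3-\frac12$ | $n+1$ | $\beta/r^2$ |

All breakpoints are multiples of $1/\Lambda$. Assumption 2.1 holds, and $\rho\le Kr\le10^{-3}$. The last piece of the profile gives

$$h_p(X_p)\ge\beta(y_p-\sigma_p)^+. \tag{5}$$

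Informally, a job whose index is too low lets the clause product replenish. A job whose index is too high overtakes a delay product, and so ends too early. Only the exact triple $\mathbf a$ takes the deficit past $\sigma_p$.

### 4.2 Preliminary estimates

Constants implied by $O(\cdot)$ are absolute. We work with the stationary system on the whole time axis.

Call a time interval *regular* if, for each fast product and each subinterval of any length $t$, the number of orders differs from $\Lambda t$ by at most $\eta\Lambda$. In a regular interval of length 6, the fast orders bring at most $\omega$ units of work.

**Lemma 4.1**

(a) *The index of a fast product with deficit $y>0$ lies in $[g_k(y),\ g_k(y+\eta)+\frac14]$.*

(b) *A given interval of length 6 is regular with probability at least $1-24Kr^{16}$.*

(c) *Let $\tau$ be the age of the current busy period, with $\tau=0$ if the machine is idle. Then $\mathbb P(\tau>6)\le(n\varepsilon)^5$ and $\mathbb E[\tau;\ \tau>6]\le7(n\varepsilon)^5$.*

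*Proof.* (a) By (1), the index is $\mathbb E[g_k(y+L_k/\Lambda)]$. The range of $g_k$ has width at most $2R^{17}$. Since $\mathbb EL_k\le1$, we have $\mathbb P(L_k>\eta\Lambda)\le R^{-18}$. The bounds follow by monotonicity of $g_k$.

(b) Apply Kolmogorov's maximal inequality to each centered Poisson process, at level $\eta\Lambda/2$.

(c) Let $V(t)$ be the work arriving in $[-t,0]$, so that $V(\tau)\ge\tau$. Put $\gamma=\log(1/(n\varepsilon))\ge18$. Then $e^{\gamma V(t)-\psi t}$ is a martingale, where

$$\psi=n\varepsilon(e^\gamma-1)+\sum_{k\text{ fast}}\Lambda(e^{\gamma\rho_k/\Lambda}-1)\le1+2\gamma\rho\le\gamma/6.$$

The maximal inequality gives $\mathbb P(\tau>t)\le e^{-5\gamma t/6}$, which implies both claims. $\square$

We will examine four consecutive slow jobs, numbered $0,1,2,3$ and starting at times $t_0<\dots<t_3$. For $k=1,2,3$, *gap $k$* is the interval $[t_{k-1}+1,\ t_k]$.

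### 4.3 Cost of a violated clause

**Lemma 4.2** *If $\alpha(\mathbf i)$ violates a clause, then $f(\mathbf i)\ge R/6400$, whatever the hedging levels of the fast products.*

*Proof.* Let $\mathbf a$ be the clause's triple and $p$ its product. Consider the following three independent events.

1. The machine is idle at time 0.
2. The interval $(0,6]$ is regular.
3. Exactly four slow orders arrive in $(0,6]$: one for product 1 in $(0,r/10]$, and one for product $|a_k|$ in $(k-\frac34,k-\frac14]$ for each $k=1,2,3$.

The first two have probability at least $1/2$. The third has probability $(\varepsilon r/10)(\varepsilon/2)^3e^{-6n\varepsilon}\ge r^{13}/160$. So all three occur with probability at least $r^{13}/640$. Assume that they do.

The machine never idles while an order is outstanding. By induction, the slow jobs are done in order of arrival, with $k\le t_k\le k+r/10+\omega$. For $k\ge1$, the order for job $k$ arrives during job $k-1$, and is the only slow order outstanding in gap $k$. Its index there is $a_k$, because $a_k\in\alpha(\mathbf i)$. Finally, $t_0\le r/10+\rho(t_0+\eta)$, which gives $t_0\le r/8$.

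At time $t_k$, with $k\ge1$, no delay product $x\ge a_k$ can be eligible, since its index would exceed $a_k$. Thus all its orders since time 0 have been filled. Taking $k=\kappa_x(\mathbf a)$ shows that the machine spends at least $r(\kappa_x(\mathbf a)-\eta)$ on delay product $x$ in $(0,t_3]$. Hence

$$t_3\ge3+r\Gamma(\mathbf a)-2nr\eta.$$

Job 3 is therefore in service at the deterministic time $T=\sigma_p+r/4$.

Consider the last unit of $p$ started in $(0,T]$. If there is none, or if it started before $t_0$, then

$$y_p(T)\ge T-t_0-\eta\ge\sigma_p+r/10.$$

Otherwise it started in some gap $k$, with index at least $a_k$. By Lemma 4.1(a), the deficit then exceeded $k+\frac12-\eta$. In this case

$$y_p(T)\ge k+\tfrac12-\eta-1/\Lambda+(T-t_k-\eta)\ge T.$$

In either case $y_p(T)-\sigma_p\ge r/10$. Stationarity and (5) give $f(\mathbf i)\ge\beta r^{14}/6400=R/6400$. $\square$

### 4.4 Cost of a satisfying assignment

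Fix a satisfying assignment. Let $\mathbf i$ encode it, with $i_j\in\{-1,0\}$ for slow products and $i_k=-s_k$ for fast products. Then $y_k=Y_k/\Lambda$ for each fast product.

We observe the system at time 0, and define two exceptional events.

- $E_1$: either $\tau>6$, or $[-6,0]$ is not regular, or it contains at least five slow orders.
- $E_2$: the interval $[-6,0]$ contains four slow orders, of which one arrives within $2\omega$ of $-4$ and another within $2\omega$ of $\{-3,-2,-1\}$.

Lemma 4.1, together with a count of the expected number of tuples of slow orders, gives

$$\mathbb P(E_1)=O(K^5r^{15}),\qquad\mathbb P(E_2)\le(4\omega n\varepsilon)(12\omega n\varepsilon)(6n\varepsilon)^2=O(K^6r^{14}). \tag{6}$$

**Lemma 4.3** *Let $p$ be a clause product. If $E_1$ does not occur and $y_p(0)>\sigma_p$, then $y_p(0)\le\sigma_p+\omega$ and $E_2$ occurs.*

*Proof.* Shift the clock so that the busy period starts at 0 and the observation time is $\tau\le6$. Since

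$$4<\sigma_p<y_p(\tau)\le\tau+\eta, \tag{7}$$

the machine has spent more than three time units on slow jobs. So exactly four slow jobs have started, and they account for all slow orders in $[0,\tau]$. We have $t_k\in[k,k+\omega]$ and $4-\eta<\tau\le4+\omega$. As $\sigma_p\ge4+\eta$, the first claim follows from (7).

The order for job 0 arrived in $[0,\omega]$, and gap $k$ lies in $[k,k+\omega]$. So $E_2$ occurs if a slow order arrives in a gap. Suppose that none does; we derive a contradiction.

Let $\mathbf a$ be the triple of $p$. For $k=1,2,3$, let $\ell_k\in\mathscr A$ be the index with which job $k$ starts. Its product is eligible, with that same index, throughout gap $k$.

*Step 1: $\ell_k\ge a_k$.* By regularity,

$$y_p(t_k)\ge y_p(\tau)-(\tau-t_k)-\eta>k-\tfrac12.$$

Thus $p$ is eligible at $t_k$, with index at least $a_k-\frac12$. Since job $k$ was chosen and $\ell_k$ is an integer, $\ell_k\ge a_k$.

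*Step 2: $\Gamma(\boldsymbol\ell)\ge\Gamma(\mathbf a)$.* The deficit of delay product $x$ never exceeds $6+\eta$ in $[0,\tau]$. By Lemma 4.1(a), its index is at most $x+\frac34$. It is therefore not made in any gap $k>\kappa_x(\boldsymbol\ell)$.

Nor is it made after job 3. Indeed, the interval $[t_3+1,\tau]$, if nonempty, has length at most $\omega$. Throughout it $y_p>\frac72$, so $p$ has index at least $n+1$.

Hence delay product $x$ is made only before time $t_{\kappa_x(\boldsymbol\ell)}$, and uses at most $r(\kappa_x(\boldsymbol\ell)+2\omega)$ units of time. The clause products together use at most $7mr^2$. Adding up the machine's time, and using $R\ge100K^2$,

$$\tau+\eta\le4+r\Gamma(\boldsymbol\ell)+4nr\omega+7mr^2+\eta\le4+r\big(\Gamma(\boldsymbol\ell)+\tfrac14\big).$$

By (7), $\Gamma(\boldsymbol\ell)>\Gamma(\mathbf a)-\frac34$. Both values of $\Gamma$ are integers, so the claim follows.

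*Step 3: $\boldsymbol\ell=\mathbf a$.* Step 1 gives $\kappa_x(\boldsymbol\ell)\le\kappa_x(\mathbf a)$ for every $x$. If $\ell_k>a_k$ for some $k$, then $\ell_{k'}>a_k$ for all $k'\ge k$. This gives $\kappa_{a_k}(\boldsymbol\ell)<k=\kappa_{a_k}(\mathbf a)$, contradicting Step 2.

Jobs 1, 2 and 3 thus belong to the distinct products $|a_1|,|a_2|,|a_3|$. Each of them, when it starts, is the only outstanding order of its product. Its index therefore belongs to $\alpha(\mathbf i)$. So $\alpha(\mathbf i)$ contains the forbidden triple $\mathbf a$, a contradiction. $\square$

**Lemma 4.4** *The hedging point above satisfies $f(\mathbf i)=O(K^8)$. Moreover, $f^*=O(K^8)$ whether or not the formula is satisfiable.*

*Proof.* For a clause product $p$, let $A_p(t)$ count its orders in $[-t,0]$, and put $W_p=\sup_{t\ge0}(A_p(t)/\Lambda-2t)$. Then $y_p(0)\le2\tau+W_p$. The variable $W_p$ is the equilibrium workload of an $M/D/1$ queue with arrival rate $\Lambda$, job size $1/\Lambda$ and speed 2. So $\mathbb EW_p=1/(2\Lambda)$. Lemmas 4.1(c) and 4.3 and the bounds (6) give

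$$\mathbb E(y_p-\sigma_p)^+\le\omega\,\mathbb P(E_2)+12\,\mathbb P(E_1)+14(n\varepsilon)^5+\mathbb EW_p=O(K^7r^{15}).$$

Apart from the last piece of each clause product's cost, every slope of $h_k$ is at most $2n/\mu_k$ in absolute value. Hence

$$f(\mathbf i)\le2n\sum_k\frac{s_k+\mathbb EY_k}{\mu_k}+\beta\sum_p\mathbb E(y_p-\sigma_p)^+.$$

We have $\sum_ks_k/\mu_k\le n+1$. Also $\sum_kY_k/\mu_k$ exceeds the workload by at most one, and the mean workload is at most one. So $f(\mathbf i)=O(K^2)+O(K^8)$.

For the second claim, take a hedging point of the same form for an arbitrary assignment, but give the clause products top nonpreemptive priority. Outside $E_1$, the current stretch of time with clause orders outstanding has length at most $1+7mr^2$. So $y_p(0)<2<\sigma_p$ for every $p$, and the same cost bounds apply. $\square$

### 4.5 Inapproximability

Lemmas 4.2 and 4.4 prove the following. Instances are encoded by rational data in binary, with each cost rate given by its breakpoints and slopes.

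**Theorem 4.5** *There is an absolute constant $C$ with the following property. Take a formula as in Section 4.1, with $K=3n+m$, and an even integer $R\ge100K^2$. In time polynomial in $K$ and $\log R$, one can construct a nonpreemptive $K$-product instance, with deterministic production times, piecewise linear convex costs and $\rho\le K/R$, such that:*

(a) *Every satisfying assignment equals $\alpha(\mathbf i)$ for some $\mathbf i$ with $f(\mathbf i)\le CK^8$.*

(b) *$f(\mathbf i)\ge R/6400$ whenever $\alpha(\mathbf i)$ is not a satisfying assignment.*

(c) *$f^*\le CK^8$.*

**Corollary 4.6** *Consider nonpreemptive instances with deterministic production times, piecewise linear convex costs and $\rho\le10^{-3}$.*

(a) *Fix $d\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always outputs a hedging point of cost at most $2^{K^d}\inf f$, or even a list containing one. With $K^d$ in place of $2^{K^d}$, this holds when all numerators and denominators in the data are polynomially bounded in $K$.*

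(b) *Fix $M\ge2$, and allow a positive constant to be added to one cost rate. It is NP-hard to distinguish instances with $\inf f\le(1+1/M)f^*$ from instances with $\inf f\ge Mf^*$.*

*Proof.* (a) Let $M$ be the approximation factor. Take the least admissible $R$ exceeding $6400\,CK^8M$. If the formula is satisfiable, any hedging point within the factor $M$ of the best encodes a satisfying assignment. We can therefore decide satisfiability by testing $\alpha(\mathbf i)$ for each listed point. All numerators and denominators in the data are polynomially bounded in $R$, which gives the second statement.

(b) Add $H=MCK^8$ to $h_1$. This changes no index, and gives $H\le f^*\le2H$. Take $R\ge12800\,MH$. If the formula is satisfiable, then $\inf f\le(1+1/M)H$. Otherwise $\inf f\ge2MH$. $\square$

The proof of part (a) never evaluates $f$. The obstacle is thus the search for a good hedging point, and it remains when the algorithm need only propose candidates.

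## 5 A guarantee under preemption and a common production rate

In Section 4, stocking one product can make shortages of another much more likely. This cannot happen in the setting of the present section, where production is preemptive and exponential with a common rate $\mu_k=\mu$. Write $f=f^++f^-$ for the costs incurred in positive and negative states, respectively.

**Lemma 5.1** *If $\mathbf i\le\mathbf i'$, then $f^+(\mathbf i)\le f^+(\mathbf i')$.*

*Proof.* It suffices to treat $\mathbf i=\mathbf i'-\mathbf e_l$. Start the two systems $\mathbf X$ and $\mathbf X'$ at their hedging points. Give them the same orders and a common completion clock of rate $\mu$, so that they are busy at the same times.

Call a pair $(k,j)$ an *open slot* of $\mathbf X$ if $i_k<j\le X_k$, and likewise for $\mathbf X'$. Rank slots by index, then by the tie-breaking order, then by $j$. Each system works on its top open slot. Let $z=(l,i_l')$.

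We claim that at all times $\mathbf X'=\mathbf X+\mathbf e_J$ for some $J$, and that $(J,X_J')$ outranks $z$ if $J\ne l$. This holds initially and is preserved by arrivals. Consider a completion.

If $z$ is not open in $\mathbf X$, then $J=l$. The two systems have the same open slots and complete the same product, so the claim is preserved.

If $z$ is open, the open slots of $\mathbf X'$ are those of $\mathbf X$, with $z$ replaced by the higher slot $(J,X_J')$. If $\mathbf X'$ works on a product other than $J$, then $\mathbf X$ works on that product too. If $\mathbf X'$ works on $J$, it moves to the old state of $\mathbf X$. The new $J$ is then the product completed in $\mathbf X$. The corresponding slot was the top open slot of $\mathbf X$, so it outranks $z$ unless the new $J$ is $l$.

Hence $\mathbf X\le\mathbf X'$ at all times, and the result follows. $\square$

For a *cost cap* $v\ge0$, define the hedging point $\mathbf i(v)$ by

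$$i_k(v)=\min\{j:-s_k\le j\le0,\ h_k(j)\le v\}.$$

**Theorem 5.2** *With preemptive exponential production at a common rate, and under Assumption 2.1,*

$$\min_{v\ge0}f(\mathbf i(v))\le\frac K{1-\rho}\,\inf_{\mathbf i}f(\mathbf i).$$

*Proof.* Given $\mathbf i$, take $v=\max_kh_k(\min(i_k,0))$. Then $\mathbf i(v)\le\mathbf i$, so $f^+(\mathbf i(v))\le f^+(\mathbf i)$ by Lemma 5.1. Each $h_k$ is nonincreasing on the negative states, so $f^-(\mathbf i(v))\le Kv$. Finally, the system rests at its hedging point with probability $1-\rho$, which gives $f^-(\mathbf i)\ge(1-\rho)v$. $\square$

Rounding a positive $v$ up to a power of two at most doubles the factor, and leaves a list of candidates of polynomial size. By Corollary 4.6(a), the nonpreemptive model admits no such efficiently computable list unless $\mathrm P=\mathrm{NP}$.
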